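# THINNING DIRECTIONAL DATA: THE OPTIMAL ACCURACY OF ANGULAR SIMPLICIAL DEPTH FROM $n$ POINTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* For fixed $d\ge2$, every data set of at least $n$ points in general position on the $d$-dimensional sphere contains $n$ points whose angular simplicial depth is uniformly within $O((\log n)^{d-1/2}/n)$ of the depth of the whole set. An example, combined with the recent lower bounds for Tusnády's problem, shows that this rate is optimal in the worst case. Both statements also hold for simplicial depth on $\mathbb R^d$. For a population with no mass on great subspheres, the best accuracy attainable with $n$ points in general position lies between the orders $1/n$ and $(\log n)^{d-1/2}/n$.

*Key words and phrases.* Angular simplicial depth, directional data, center-outward ordering, coreset, discrepancy.

## 1. Introduction.

This article determines how accurately the angular simplicial depth (ASD) of Liu and Singh (1992) can be reproduced from $n$ of the data points. A random subsample typically leaves an error of order $n^{-1/2}$. On the circle one can do much better. For example, sort 900 angles and keep every tenth one. Every arc then holds nearly the correct proportion of the data, and since ASD is built from arcs, the error is of order $1/n$. A sphere has no such ordering, and one might expect the advantage to fade as the dimension grows.

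We show that the dimension affects only the power of a logarithm and the constant. On the unit sphere $S_d\subset\mathbb R^{d+1}$, let

$$e_d(n)=\sup_X\ \min_{Y\subset X,\ |Y|=n}\ \sup_{\theta\in S_d}\,\bigl|\mathrm{ASD}_Y(\theta)-\mathrm{ASD}_X(\theta)\bigr|,$$

where $X$ ranges over finite sets of at least $n$ points in general position. Our main result is that, for every $d\ge2$ and all large $n$,

$$c_d\,\frac{(\log n)^{d-1/2}}{n}\ \le\ e_d(n)\ \le\ C_d\,\frac{(\log n)^{d-1/2}}{n}.\tag{1.1}$$

The lower bound uses results of Wei (2026) and Wengiel (2026) on axis-parallel boxes, which are stated in Section 2.

The result bears on two uses of depth proposed by Liu and Singh:

1. *On classification:* A training sample of any size, in general position, can be replaced by $O(\delta^{-1}\log^{d-1/2}(1/\delta))$ of its members without changing any depth by more than $\delta$.
2. *On the bootstrap:* A cloud of replicas can be thinned in the same way. Two directions whose depths differ by more than $2\delta$ keep their center-outward order. A median of the thinned cloud has original depth within $2\delta$ of the maximum.

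The closest earlier work known to us is Bagchi, Chaudhary, Eppstein and Goodrich (2007). They show that a planar subset which preserves the proportions in all wedges to within $\delta$ preserves simplicial depth to within $O(\sqrt\delta)$. By replacing the vertices of a simplex one at a time, one can deduce the rate $n^{-1/2-1/(2d)}\sqrt{\log n}$ from the discrepancy bounds of Matoušek, Welzl and Wernisch (1993). That power of $n$ is already optimal for the proportions in hemispheres [Alexander (1990); Chazelle, Matoušek and Sharir (1995)]. Thus (1.1) cannot be obtained by preserving such proportions.

Section 2 contains definitions and the results that we quote.

In Section 3 we prove the upper bound from three observations:

1. *Boxes:* When all but one vertex of a simplex are fixed, covering $\theta$ is a box condition in $d$ orderings of the data. These orderings depend on the fixed vertices but not on $\theta$.
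2. *A common ordering:* One of the $d$ orderings can be exchanged for a single ordering shared by all simplices.
3. *Pairs in a hemisphere:* When two vertices vary within one hemisphere, $d-1$ orderings suffice. This controls the nonlinear part of the error.

Our treatment of boxes follows Nikolov (2017). He used dyadic intervals in $d-1$ coordinates and a theorem of Banaszczyk in the last, and extended the method to polytopes with fixed facet directions. Here those directions vary with the simplex. That averaging over them costs nothing is an instance of the convexity of factorization norms [cf. Matoušek, Nikolov and Talwar (2020)].

Section 4 gives the lower bounds, using the stretched grids of Bukh, Matoušek and Nivasch (2011). Section 5 has concluding remarks.

## 2. Definitions and notation.

Throughout, $d\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

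*Angular simplicial depth.* A set $X\subset S_d$ of $N\ge d+1$ points is in *general position* if any $d+1$ of them are linearly independent. Put $K_\theta(x_0,\dots,x_d)=1$ if the $x_i$ are distinct and $\theta$ is a nonnegative combination of them, and $K_\theta=0$ otherwise. For $Y\subset X$, $\mathrm{ASD}_Y(\theta)$ is the average of $K_\theta$ over tuples of distinct points of $Y$. For a distribution $H$, $\mathrm{ASD}_H(\theta)$ is the expectation of $K_\theta$ at $d+1$ independent observations.

For weights $\omega\in[0,1]^X$, define

$$F_\theta(\omega)=\sum_{x_0,\dots,x_d\in X}K_\theta(x_0,\dots,x_d)\,\omega_{x_0}\cdots\omega_{x_d}.$$

If $|Y|=n\ge d+1$, then

$$\bigl|\mathrm{ASD}_Y(\theta)-n^{-(d+1)}F_\theta(1_Y)\bigr|\le C/n.\tag{2.1}$$

We write $\ell=\lceil\log_2N\rceil$.

Call $\theta$ *generic* if it lies on no hyperplane spanned by $d$ points of $X$. These hyperplanes cut the sphere into at most $N^C$ open cells, and each $K_\theta(x_0,\dots,x_d)$ is constant on each cell.

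PROPOSITION 2.1. *Let $X$ be in general position. For every $\theta$ there is a generic $\theta'$ such that $|F_\theta(\omega)-F_{\theta'}(\omega)|\le CN^d$ for all $\omega\in[0,1]^X$.*

PROOF. Suppose $\theta$ lies in the span of a $d$-point set $W\subset X$. Remove from $W$ a point with nonzero coefficient in the expansion of $\theta$. The remaining points, together with $\theta$, span the same hyperplane, and this hyperplane meets $X$ exactly in $W$. Hence there are at most $N^{d-1}$ such sets $W$, and at most $N^d$ simplices have $\theta$ on their boundary. No other simplex is affected by moving to a sufficiently close generic $\theta'$. □

*Signed sums.* We use the following theorem of Banaszczyk (2012); see also Nikolov (2017). If $v_1,\dots,v_m$ have Euclidean norm at most 1, and a symmetric convex body $\mathcal K$ has standard Gaussian measure at least $1-1/(2m)$, then there are signs $\varepsilon_i=\pm1$ such that $\sum_{i\le j}\varepsilon_iv_i\in5\mathcal K$ for every $j$.

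Below, $\|M\|_{\rm F}$ and $\|M\|$ are the Frobenius and operator norms.

PROPOSITION 2.2. *Let $v_1,\dots,v_m$, with $m\le N$, have norm at most 1. Let $\mathcal M$ be a family of at most $N^A$ linear maps, where $A$ depends only on $d$. There are signs such that, for every interval $J$ of indices and every $M\in\mathcal M$,*

$$\Bigl\|M\sum_{i\in J}\varepsilon_iv_i\Bigr\|\le C\bigl(\|M\|_{\rm F}+\ell^{1/2}\|M\|\bigr).\tag{2.2}$$

PROOF. For a standard Gaussian vector $G$, Gaussian concentration gives

$$P\bigl(\|MG\|>\|M\|_{\rm F}+t\|M\|\bigr)\le e^{-t^2/2}.$$

Take $t^2=2\log(4N^{A+1})$. Let $\mathcal K$ be the intersection of a large ball with all the sets $\{y:\|My\|\le\|M\|_{\rm F}+t\|M\|\}$. Its Gaussian measure is at least $1-1/(2N)$, so Banaszczyk's theorem applies. A sum over $J$ is a difference of two initial sums. □

*Discrepancy of boxes.* For a coloring $\chi$ with values $\pm1$, write $\chi(B)=\sum_{p\in B}\chi(p)$. Let

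$$\Delta_d(m)=\max_{P\subset(0,1)^d,\ |P|\le m}\ \min_\chi\ \max_{t\in[0,1]^d}\Bigl|\chi\Bigl(P\cap\prod_{i}[0,t_i]\Bigr)\Bigr|.$$

Tusnády's problem asks for the order of $\Delta_d(m)$. Wei (2026) for $d=2$, and Wengiel (2026) for $d\ge3$, proved that

$$\Delta_d(m)\ge c(\log m)^{d-1/2}\tag{2.3}$$

for large $m$; see also Lei (2026).

## 3. Thinning a data set.

PROPOSITION 3.1. *Let $X\subset S_d$ be in general position and let $d+1\le n\le|X|$. There is an $n$-point set $Y\subset X$ with*

$$\sup_\theta|\mathrm{ASD}_Y(\theta)-\mathrm{ASD}_X(\theta)|\le C(\log n)^{d-1/2}/n.$$

The proof follows the next two propositions.

*A missing orthant.* The following identity will be used twice. Here $I(\cdot)$ denotes an indicator.

PROPOSITION 3.2. *Let $g_0=\sum_{j=1}^dc_jg_j$ be a relation among linear forms. There are coefficients $\gamma_S\in\{0,\pm1\}$, depending only on the $c_j$, such that*

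$$\prod_{j=1}^dI(g_j(y)>0)=\sum_{S\subsetneq\{1,\dots,d\}}\gamma_S\prod_{j\in S}I(g_j(y)>0)\tag{3.1}$$

*whenever $g_0(y)>0$ and all the $g_j(y)$ are nonzero.*

PROOF. Write $I_j=I(g_j(y)>0)$. Then

$$\prod_{c_j>0}(1-I_j)\prod_{c_j\le0}I_j=0,$$

since otherwise every $c_jg_j(y)$ would be nonpositive. Expand this product and solve for the term $I_1\cdots I_d$. □

*A choice of signs.* For $W=(w_1,\dots,w_d)\in X^d$, write $\omega_W=\prod_j\omega_{w_j}$.

PROPOSITION 3.3. *Let $X$ consist of $N$ points in general position, and let $\omega\in[0,1]^X$ and $Z\subset X$. There is a vector $\varepsilon$, equal to $\pm1$ on $Z$ and $0$ elsewhere, such that for every generic $\theta$ and every $U\in X^{d-1}$,*

$$\Bigl|\sum_x\varepsilon_x\Bigr|\le C\ell^{1/2},\tag{3.2}$$

$$\Bigl|\sum_x\sum_{W\in X^d}\varepsilon_x\,\omega_WK_\theta(x,W)\Bigr|\le CN^d\ell^{d-1/2},\tag{3.3}$$

$$\Bigl|\sum_{x,x'}\varepsilon_x\varepsilon_{x'}K_\theta(x,x',U)\Bigr|\le CN\ell^{d-1}.\tag{3.4}$$

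PROOF. It suffices to treat a set $\Theta$ containing one point of each cell, and tuples $W$ and $U$ with distinct entries.

Choose linear forms $\xi$ and $\zeta$ such that $\xi$ does not vanish on $X\cup\Theta$, and no value of $\zeta/\xi$ on $\Theta$ is also taken on $X$. Split $Z$ into two *blocks* $Z^+$ and $Z^-$ according to the sign of $\xi$. Order each block by $\zeta/\xi$, breaking ties arbitrarily.

We apply Proposition 2.2 first to $Z^+$ and then to $Z^-$, in this ordering, with the vectors

$$v_x=3^{-1/2}(1,\ \phi_x,\ e_x).$$

Here $e_x$ is a standard basis vector of $\mathbb R^X$, and $\phi_x$ is defined in Step 1. Including the first coordinate among the maps gives (3.2). Steps 2–4 specify the other maps, of which there are at most $N^C$.

*Step 1: boxes.* Given $\theta$ and $W$, expand

$$x=a(x)\theta-\sum_{j=1}^dg_j(x)w_j.$$

For $x\in X\setminus W$ all the coefficients are nonzero, and

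$$K_\theta(x,W)=I(a(x)>0)\prod_{j=1}^dI(g_j(x)>0).\tag{3.5}$$

Both sides vanish for $x\in W$.

The sign of $a$ divides $X\setminus W$ into two *sides*. Each ratio $g_j/a$ orders $X\setminus W$, without ties by general position. Replacing $\theta$ by $\alpha\theta+\sum_j\beta_jw_j$ changes $a$ to $a/\alpha$ and $g_j/a$ to $\alpha g_j/a+\beta_j$. Thus, up to interchange and reversal, the sides and the $d$ orderings depend only on $W$.

A *box of $W$* is a subset of one side obtained by restricting the ranks to intervals in at most $d-1$ of the orderings. Let $\mathcal D_W$ be the family, counted with multiplicity, obtained by choosing a side, $d-1$ orderings, and a dyadic subinterval of $\{0,\dots,2^\ell-1\}$ in each of them. Every point lies in at most $d(\ell+1)^{d-1}$ members of $\mathcal D_W$. Every box of $W$ is a disjoint union of at most $(2\ell)^{d-1}$ members.

Put

$$\Lambda^2=N^d\,d(\ell+1)^{d-1},\qquad \phi_x=\Lambda^{-1}\bigl(I(x\in B)\bigr)_{W,\ B\in\mathcal D_W}.$$

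Then $\|\phi_x\|\le1$, and $\phi_x$ does not depend on $\theta$.

*Step 2: the linear term.* The form

$$g_0(x)=\zeta(x)-\xi(x)\,\zeta(\theta)/\xi(\theta)$$

vanishes at $\theta$. For every $W$ it is therefore a linear combination of $g_1,\dots,g_d$. Its sign splits each block into two intervals, which depend on $\theta$ but not on $W$.

Let $J$ be one of these intervals. Apply Proposition 3.2 to (3.5), using $g_0$ or $-g_0$. Where $a>0$, the condition $g_j>0$ is an interval condition in the $j$th ordering. Hence, on $J$, the function $K_\theta(\cdot,W)$ is a signed sum of at most $2^d$ indicators of boxes of $W$. It follows that

$$K_\theta(x,W)=\sum_{B\in\mathcal D_W}\kappa_{W,B}\,I(x\in B)\quad(x\in J),\qquad\sum_B\kappa_{W,B}^2\le C\ell^{d-1}.$$

The contribution of $J$ to (3.3) is thus $\langle\tau,\sum_{x\in J}\varepsilon_x\phi_x\rangle$, where $\tau=(\Lambda\omega_W\kappa_{W,B})_{W,B}$. We have

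$$\|\tau\|\le\Lambda\,(CN^d\ell^{d-1})^{1/2}\le CN^d\ell^{d-1}.$$

Include these linear functionals among the maps. Then (2.2), summed over the four intervals, gives (3.3).

*Step 3: pairs in the same block.* Fix $\theta$ and $U=(u_1,\dots,u_{d-1})$, and let $E$ be their span. In this step, let $a$ be a linear form with kernel $E$. Let $g_1,\dots,g_d$ be linear forms whose restrictions to $E$ are the coordinates in the basis $-u_1,\dots,-u_{d-1},\theta$. The ratios $r_j=g_j/a$ have no ties on $X\setminus U$, because $X\cup\{\theta\}$ is in general position.

The value $K_\theta(x,x',U)$ vanishes unless $a(x)$ and $a(x')$ have opposite signs. By symmetry, consider $a(x)>0>a(x')$. The cone spanned by $x$ and $x'$ meets $E$ in the ray through

$$y=x/a(x)-x'/a(x').$$

Consequently,

$$K_\theta(x,x',U)=\prod_{j=1}^dI(g_j(y)>0)=\prod_{j=1}^dI\bigl(r_j(x)>r_j(x')\bigr).$$

If $x$ and $x'$ belong to one block, then $\xi(y)$ has the sign of that block. On $E$, the form $\xi$ is a combination of the $g_j$. By Proposition 3.2, it therefore suffices to bound

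$$Q_S=\sum_{a(x)>0>a(x')}\varepsilon_x\varepsilon_{x'}\prod_{j\in S}I\bigl(r_j(x)>r_j(x')\bigr)$$

for $|S|\le d-1$, where the sum is over pairs in the block.

Suppose that $k=|S|\ge1$. For a pair counted in $Q_S$ and each $j\in S$, take the smallest dyadic interval containing both $r_j$-ranks, and let its length be $2^{l_j}$. The rank of $x$ is in the upper half and that of $x'$ is in the lower half. Grouping the pairs by these intervals partitions them into product sets $B\times B'$. Hence

$$|Q_S|\le\sum_{B\times B'}\bigl(\varepsilon(B)^2+\varepsilon(B')^2\bigr)=\|M\varepsilon\|^2,$$

where the rows of $M$ are the indicators of the sets $B$ and $B'$.

For a fixed vector $l\in\{1,\dots,\ell\}^S$, these sets are pairwise disjoint, and each has at most $2^{\min_jl_j}$ points. Therefore

$$\|M\|_{\rm F}^2\le N\ell^{d-1},\qquad \|M\|^2\le\sum_l2^{\min_jl_j}\le\Bigl(\sum_{i=1}^\ell2^{i/k}\Bigr)^k\le CN.$$

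For $S=\varnothing$ the same bounds hold with a single product set. Include each such $M$, acting on the coordinates $e_x$, among the maps. Since $d\ge2$, (2.2) gives

$$|Q_S|\le C(N\ell^{d-1}+N\ell)\le CN\ell^{d-1}.$$

*Step 4: pairs in different blocks.* When choosing the signs on $Z^+$, include the functionals

$$b_{\theta,U}(x')=\sum_{x\in Z^+}\varepsilon_xK_\theta(x,x',U),\qquad x'\in Z^-.$$

Their coefficient vectors have norm at most $N^{1/2}$, so $|b_{\theta,U}(x')|\le C(N\ell)^{1/2}$.

These numbers are fixed before the signs on $Z^-$ are chosen. For $Z^-$, include the functionals $\sum_{x'\in Z^-}b_{\theta,U}(x')\varepsilon_{x'}$. Their coefficient vectors have norm at most $CN\ell^{1/2}$. By (2.2), pairs in different blocks contribute at most $CN\ell\le CN\ell^{d-1}$. Together with Step 3, this proves (3.4). □

*Rounding the weights.* We now use the binary rounding of Lovász, Spencer and Vesztergombi (1986).

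PROOF OF PROPOSITION 3.1. First suppose that $N\le2n$. Let $\varepsilon$ be given by Proposition 3.3, and suppose that $0<s\le1$ and $\omega+s\varepsilon\in[0,1]^X$. For generic $\theta$, consider the function $t\mapsto F_\theta(\omega+t\varepsilon)$ on $[0,s]$.

Its derivative at $0$ is $d+1$ times the sum in (3.3). Its second derivative is $d(d+1)$ times a combination of the $N^{d-1}$ sums in (3.4), with coefficients in $[0,1]$. Taylor's formula gives

$$|F_\theta(\omega+s\varepsilon)-F_\theta(\omega)|\le CsN^d\ell^{d-1/2}.\tag{3.6}$$

Start with all weights equal to a number $\rho\in[0,1]$ that is a multiple of $2^{-\ell}$ and satisfies $|\rho-n/N|\le1/N$. For $k=\ell,\ell-1,\dots,1$, let $Z$ consist of the points whose current weight is an odd multiple of $2^{-k}$. Replace $\omega$ by $\omega+2^{-k}\varepsilon$, with $\varepsilon$ from Proposition 3.3. The new weights are multiples of $2^{-(k-1)}$ in $[0,1]$.

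The final weights form the indicator of a set $Y_0$. Summing (3.2) and (3.6) over the steps gives

$$\bigl||Y_0|-n\bigr|\le C\ell^{1/2},\qquad\bigl|F_\theta(1_{Y_0})-\rho^{d+1}F_\theta(1_X)\bigr|\le CN^d\ell^{d-1/2}.$$

Adding or deleting one point changes $F_\theta$ by at most $(d+1)N^d$. We may therefore replace $Y_0$ by a set of exactly $n$ points and keep the second bound. Proposition 2.1 extends that bound to all $\theta$. Dividing by $n^{d+1}$ and using (2.1) proves the assertion when $N\le2n$.

For general $N$, pass downward through the sizes $\min(2^in,N)$. The total error is at most

$$C\sum_{i\ge0}\frac{(\log(2^in))^{d-1/2}}{2^in}\le C\,\frac{(\log n)^{d-1/2}}n.\qquad\square$$

COROLLARY 3.1. *Suppose $H$ gives no mass to any great subsphere. For every $n\ge d+1$, the support of $H$ contains an $n$-point set $Y$ in general position with*

$$\sup_\theta|\mathrm{ASD}_Y(\theta)-\mathrm{ASD}_H(\theta)|\le C(\log n)^{d-1/2}/n.$$

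PROOF. A random sample $X$ from $H$ is almost surely in general position. Fix $\theta$ and $d$ vertices. The positions of the last vertex for which the cone contains $\theta$ form an intersection of a bounded number of open or closed hemispheres. These sets form a Vapnik–Chervonenkis class.

Replacing $H$ by the empirical distribution one vertex at a time therefore shows that $\mathrm{ASD}_X\to\mathrm{ASD}_H$ uniformly, almost surely. Choose $X$ with error at most $1/n$ and apply Proposition 3.1. □

## 4. Limits of thinning.

*Data with a product formula.* The construction below is a spherical form of the stretched grid of Bukh, Matoušek and Nivasch (2011). We include its verification.

EXAMPLE 4.1. Take $N$ points of $\mathbb R^d$ with no ties in any coordinate, and replace each coordinate by its rank in $\{1,\dots,N\}$. A *threshold* is a vector $t\in\{\frac12,\frac32,\dots,N+\frac12\}^d$. The *type* of a point $p$ at $t$ is the largest $j$ with $p_j>t_j$, or $0$ if there is none.

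With $R=4N$ and $L$ large, put

$$w(p)=\bigl(1,\ L^{p_1},\ L^{Rp_2},\ \dots,\ L^{R^{d-1}p_d}\bigr),$$

with coordinates numbered $0,\dots,d$. Let $X$ consist of the directions of the vectors $w(p)$, and let $\theta_t$ be the direction of $w(t)$.

Among the ratios $w_j(p)/w_j(t)$, the one indexed by the type of $p$ exceeds every other by a factor of at least $L^{1/2}$. Rescale the coordinates so that $w(t)$ becomes $(1,\dots,1)$. Each data point is then proportional to a vector with entry 1 at its type and all other entries in $(0,2L^{-1/2})$. Perturb $X$ into general position while keeping this property for the finitely many thresholds.

If $d+1$ points have distinct types, their matrix is close to a permutation matrix, so their cone contains $(1,\dots,1)$. Suppose instead that type $j$ is missing. In a nonnegative representation of $(1,\dots,1)$ every coefficient would be at most 1. The $j$th coordinate would then be at most $2(d+1)L^{-1/2}<1$, which is impossible. Thus a simplex contains $\theta_t$ exactly when its vertices have distinct types.

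For $Y\subset X$ and $1\le k\le d$, let $q_k^Y(t)$ be the proportion of points of $Y$ with $p_i<t_i$ for all $i\ge k$. Put $q_0^Y=0$ and $q_{d+1}^Y=1$. By (2.1),

$$\mathrm{ASD}_Y(\theta_t)=(d+1)!\,\Pi_Y(t)+O(1/|Y|),\qquad\Pi_Y=\prod_{j=0}^d\bigl(q_{j+1}^Y-q_j^Y\bigr).\tag{4.1}$$

*Recovering boxes from depth.* Errors in the factors of (4.1) can cancel at a given threshold. We separate the factors by maximizing over some coordinates of the threshold.

PROPOSITION 4.1. *Let $n\ge3^d$ and $m=\lfloor n/3^d\rfloor$. There is a set $X$ of $2n$ points in general position in an open hemisphere such that every $n$-point subset $Y$ satisfies*

$$\sup_\theta|\mathrm{ASD}_Y(\theta)-\mathrm{ASD}_X(\theta)|\ge\frac{c\,\Delta_d(m)-C}{n}.$$

PROOF. Let $P\subset(0,1)^d$ attain $\Delta_d(m)$. We may assume it has no tied coordinates, since after a small perturbation every subset previously cut out by a box is still cut out by a box.

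Add groups $G_0,\dots,G_d$, again without ties. Points of $G_0$ have all coordinates negative. For $k\ge1$, points of $G_k$ have $k$th coordinate greater than 1 and all other coordinates negative. Choose the sizes so that

$$|P\cup G_0\cup\dots\cup G_k|=2m\,3^k\qquad(0\le k<d),$$

and let $G_d$ bring the total to $N=2n$. Form $X$ as in Example 4.1.

Call a threshold *central* if, before passing to ranks, it corresponds to a point of $[0,1]^d$. At such a threshold, $q_k^X$ counts all of $G_0,\dots,G_{k-1}$, part of $P$, and nothing else. Hence

$$c\le q_k^X\le\tfrac25\,q_{k+1}^X\qquad(1\le k\le d).\tag{4.2}$$

Let $Y$ have $n$ points and uniform error $\delta$, and put $\eta=\delta+1/n$. By (4.1),

$$|\Pi_X-\Pi_Y|\le C\eta\quad\text{at every threshold.}\tag{4.3}$$

Fix a central threshold $t$. We show by downward induction on $k$ that

$$|q_k^X(t)-q_k^Y(t)|\le C\eta.\tag{4.4}$$

This is trivial for $k=d+1$. Let $1\le k\le d$, and assume it for all larger indices.

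Let $V$ be $X$ or $Y$. Maximize $\Pi_V(s)$ over all thresholds $s$ with $s_k\le t_k$ and $s_i=t_i$ for $i>k$. Since there are no ties, $q_k^V(s)$ can be any multiple of $1/|V|$ in $[0,q_k^V(t)]$. Choosing $s_{k-1},\dots,s_1$ in turn divides this amount arbitrarily, in multiples of $1/|V|$, among the first $k$ factors. By the inequality of arithmetic and geometric means, the maximum is

$$A^V\,\psi\bigl(q_k^V(t),q_{k+1}^V(t)\bigr)+O(1/n),$$

where

$$A^V=\prod_{j=k+1}^d\bigl(q_{j+1}^V(t)-q_j^V(t)\bigr),\qquad\psi(u,z)=\max_{0\le v\le u}(z-v)(v/k)^k.$$

By (4.3), the maxima for $X$ and $Y$ differ by at most $C\eta$. The induction hypothesis gives $|A^X-A^Y|\le C\eta$, and (4.2) gives $A^X\ge c$. On $[0,1]^2$ the function $\psi$ is bounded, and it is 1-Lipschitz in $z$. With $z=q_{k+1}^X(t)$, we obtain

$$\bigl|\psi(q_k^Y,z)-\psi(q_k^X,z)\bigr|\le C\eta.$$

The function $\psi(\cdot,z)$ is nondecreasing. On $[q_k^X/2,\ 0.45z]$ its derivative is

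$$k^{-k}u^{k-1}\bigl(kz-(k+1)u\bigr)\ge c.$$

By (4.2), this interval contains a neighborhood of $q_k^X$ of radius at least $c$. Hence $|\psi(u,z)-\psi(q_k^X,z)|\ge c|u-q_k^X|$ for all $u\in[0,1]$. This proves (4.4).

Finally, color $Y$ with $+1$ and $X\setminus Y$ with $-1$. The sum of the colors over the points with $p_i<t_i$ for all $i$ is $2n(q_1^Y-q_1^X)$. At a central threshold these points consist of $G_0$ and the part of $P$ in a box, and every box occurs in this way. Subtracting the sum for the empty box and using (4.4), we find that

$$\Delta_d(m)\le Cn\eta=Cn\delta+C.\qquad\square$$

COROLLARY 4.1. *For every $d\ge2$ and all large $n$, the bounds (1.1) hold. They also hold for the simplicial depth of Liu (1990), for data in general position in $\mathbb R^d$.*

PROOF. Combine Propositions 3.1 and 4.1 with (2.3). Central projection identifies an open hemisphere with $\mathbb R^d$ and ASD with simplicial depth. The data in Proposition 4.1 lie in an open hemisphere, so both bounds transfer. □

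*Freely placed points.* The power of $n$ in Corollary 3.1 cannot be improved for any population.

PROPOSITION 4.2. *Suppose $H$ gives no mass to any great subsphere. Every set $Y$ of $n\ge d+1$ points in general position satisfies*

$$\sup_\theta|\mathrm{ASD}_Y(\theta)-\mathrm{ASD}_H(\theta)|\ge(d+1)/(4n).$$

PROOF. A fixed direction is almost surely off the boundary of a random simplex, so $\mathrm{ASD}_H$ is continuous.

Take $x\in Y$, and let $\theta_+$ and $\theta_-$ approach $x$ from opposite sides along a great circle. A simplex without the vertex $x$ eventually contains all three of these points or none of them. A simplex with the vertex $x$ contains $x$ and at most one of $\theta_\pm$. Such simplices form a proportion $(d+1)/n$ of the total. Thus

$$\mathrm{ASD}_Y(x)-\tfrac12\bigl[\mathrm{ASD}_Y(\theta_+)+\mathrm{ASD}_Y(\theta_-)\bigr]\ge(d+1)/(2n).$$

The same expression for $\mathrm{ASD}_H$ tends to zero, and the assertion follows. □

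## 5. Concluding remarks.

REMARK 5.1. On the ordinary sphere, the worst-case error of the best subset has order $(\log n)^{3/2}/n$. For some data sets of size $2n$, every half misrepresents the proportion in some hemisphere by order $n^{-3/4}$. ASD can be reproduced more accurately because the sets whose counts enter it are averaged over the other vertices, as in (3.3).

REMARK 5.2. The bound (2.3) comes from recent preprints. It is used only to evaluate $\Delta_d(m)$ in Corollary 4.1, and Propositions 3.1 and 4.1 do not depend on it. The earlier bound of Matoušek, Nikolov and Talwar (2020) gives the lower bound in (1.1) with $d-1$ in place of $d-1/2$.

REMARK 5.3. The sharp logarithmic factor concerns equally weighted subsets of the data. We have not determined that factor for weighted or freely placed points. Proposition 3.1 is an existence result, and we do not give an efficient procedure for finding the subset.

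## REFERENCES

ALEXANDER, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* **10** 115–136.

BAGCHI, A., CHAUDHARY, A., EPPSTEIN, D. and GOODRICH, M. T. (2007). Deterministic sampling and range counting in geometric data streams. *ACM Trans. Algorithms* **3** Article 16.

BANASZCZYK, W. (2012). On series of signed vectors and their rearrangements. *Random Structures Algorithms* **40** 301–316.

BUKH, B., MATOUŠEK, J. and NIVASCH, G. (2011). Lower bounds for weak epsilon-nets and stair-convexity. *Israel J. Math.* **182** 199–228.

CHAZELLE, B., MATOUŠEK, J. and SHARIR, M. (1995). An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.* **13** 363–381.

LEI, Y. (2026). Tusnády's problem and online two-sample thinning. arXiv:2611.08455.

LIU, R. Y. (1990). On a notion of data depth based on random simplices. *Ann. Statist.* **18** 405–414.

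LIU, R. Y. and SINGH, K. (1992). Ordering directional data: Concepts of data depth on circles and spheres. *Ann. Statist.* **20** 1468–1484.

LOVÁSZ, L., SPENCER, J. and VESZTERGOMBI, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* **7** 151–160.

MATOUŠEK, J., NIKOLOV, A. and TALWAR, K. (2020). Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.* **2020** 751–780.

MATOUŠEK, J., WELZL, E. and WERNISCH, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica* **13** 455–466.

NIKOLOV, A. (2017). Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika* **63** 1091–1113.

WEI, Z. (2026). Tight bounds for Tusnády's problem in the plane. arXiv:2610.08130.

WENGIEL, N. (2026). Resolving Tusnády's problem. arXiv:2611.06998.
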